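# Variable swappings and most general unifiers in non-permutative nominal abstract syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-permutative nominal abstract syntax, different name variables may denote the same name, so the effect of swapping two variables depends on how they are aliased. We ask what can be expressed by *flat* swappings, which exchange two plain variables. We determine the group they generate: it contains the product of the alternating groups of all aliasing patterns, and only a parity condition links different patterns. Every expression for a name that uses nested swappings is therefore equivalent to a flat one. The flat form can be exponentially longer, but seven fresh names make it polynomial. We then prove that, over signatures with one name sort, every satisfiable non-permutative constraint problem has a single most general unifier, made of a flat substitution and freshness constraints between variables. Its instances are exactly the solutions, and every other unifier factors through it once fresh names are supplied. With shared subterms it has polynomial size, and it can be computed in polynomial time from the aliasing pattern of any one solution.

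## 1. Introduction

Nominal unification [UPG04] solves equations between terms with binders, and its answers have a simple form. A solvable problem has one most general unifier, consisting of a substitution and a set of atomic freshness assumptions. The substitution may apply swappings $(a\ b)$ to variables. This theory relies on the convention that different symbols $a$ and $b$ stand for different names.

Lakin's *non-permutative nominal abstract syntax* (NPNAS) [Lak11] drops that convention. All names, including bound ones, are represented by variables, and two variables may be *aliased*, that is, given the same value. Satisfiability becomes NP-complete, and Lakin's algorithm returns a finite set of solved forms. It avoids swappings because the value of $(x\ y)\cdot z$ depends on the aliasing. Other treatments of unknown names [Che10, SSK19] keep swappings and allow them to be nested, as in $((x\ y)\cdot z\ \ z')$.

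This leaves a basic question: *what can plain swappings of variables express in the presence of aliasing?* In particular, can they express a most general solution?

Consider the following problem, in which all variables are of name sort:
$$x\mathbin\# y,\qquad u\mathbin\# v,\qquad \langle x\rangle\langle y\rangle u=\langle y\rangle\langle x\rangle v .$$
The equation says that $u=(x\ y)\cdot v$. Hence there are two kinds of solution, $(u,v)=(x,y)$ and $(u,v)=(y,x)$. Under the assumption $x\mathbin\#y$, the single substitution
$$u\mapsto (p\ y)\cdot x,\qquad v\mapsto (x\ y)(p\ y)\cdot x$$
produces both and nothing else. The choice is made by whether the new variable $p$ is aliased with $x$. We show that all the case distinctions of a problem can be absorbed in this way.

### 1.1. Contributions

We assume throughout that there is a single name sort. Our results are as follows.

- We determine the group generated by flat swappings of $n$ variables (Theorem 3.2). Its word problem, with $n$ unbounded, is coNP-complete (Corollary 3.6).
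- Every nested expression for a name has a flat equivalent, although some nested permutations do not (Corollary 3.4). Removing $n$ nested swappings can require $2^n-2$ flat ones (Theorem 4.1). Polynomially many suffice if seven fresh names are available (Theorem 4.4).
- Every satisfiable NPNAS problem has a most general unifier with a flat substitution and a trivially satisfiable freshness context (Theorem 5.6). Other unifiers factor through it with the help of fresh names, and its size is polynomial when subterms are shared.

The closest earlier result is due to Schmidt-Schauß, Sabel and Kutz [SSK19]. They obtain a single most general unifier, in a language with nested swappings, by postponing both the case distinctions and the solvability test. These remain in the constraints attached to the unifier. Our unifier has no nesting and leaves nothing to solve.

Section 2 fixes notation. Section 3 describes the group of variable swappings, and Section 4 measures the cost of removing nesting. Section 5 constructs most general unifiers. Section 6 covers related and future work, and Section 7 concludes.

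## 2. Background

### 2.1. Non-permutative constraints

We follow [Lak11]. A signature has one name sort $N$, data sorts $D$ and constructors $K:T\to D$. The types are
$$T::=N\mid D\mid [N]T\mid T*\cdots*T\mid \mathtt{unit},$$
and we assume that all are inhabited. Ground trees are built from a countably infinite set of names using constructors, tuples, $()$ and abstractions $\langle a\rangle t$. An *$\alpha$-tree* is an $\alpha$-equivalence class of ground trees. We write $a\mathbin\#t$ if the name $a$ is not free in $t$.

Permutations of names act on $\alpha$-trees, commuting with the term-formers and with taking free names. We use two further standard facts, where $(a\ a)$ is the identity.

- **(A1)** $\langle a\rangle s=\langle b\rangle t$ iff $s=(a\ b)\cdot t$ and either $a=b$ or $a\mathbin\#t$.
- **(A2)** $\pi\cdot t=t$ iff $\pi$ fixes every free name of $t$.

The forward direction of (A2) holds because $\alpha$-equivalent trees have the same free names at the same positions.

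Variables are typed. Those of sort $N$ are *name variables*, and the rest are *tree variables*. The NPNAS terms are
$$t::=u\mid K\,t\mid (t,\dots,t)\mid ()\mid\langle x\rangle t ,$$
where $u$ is any variable and $x$ is a name variable. A *problem* is a finite set of well-typed constraints $t=t'$ and $x\mathbin\#t$.

A *valuation* $V$ maps variables to $\alpha$-trees of the right types, and need not be injective. It gives each term $t$ a value $[\![t]\!]_V$. A *solution* is a valuation that satisfies every constraint. The set of solutions is closed under permutations of names.

### 2.2. Swappings and unifiers

**Definition 2.1 (Nested and flat terms).** *Name-terms* are generated by
$$s::=x\mid (s\ s)\cdot s .$$
A *word* $w$ is a finite sequence of swappings $(x\ y)$ of name variables. Under $V$ it denotes the product of the permutations $(V(x)\ V(y))$, with the rightmost acting first. We write $w^{-1}$ for the reversed word.

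A *flat name-term* has the form $w\cdot x$. *Flat terms* are generated by
$$t::=u\mid w\cdot t\mid K\,t\mid(t,\dots,t)\mid()\mid\langle w\cdot x\rangle t .$$
Two expressions are *equivalent* if they have the same value under every valuation.

The words in a flat term can be pushed down to the variables, giving the usual suspensions.

**Definition 2.2 (Answers and unifiers).** A *freshness context* $\nabla$ is a finite set of constraints $x\mathbin\#u$, where $x$ is a name variable and $u$ is a different variable. An *answer* $(\nabla,\sigma)$ to a problem consists of a freshness context and a type-preserving map $\sigma$ from the problem's variables to flat terms. The variables occurring in $\nabla$ or in these terms are its *parameters*.

Write $V\sigma$ for the valuation $u\mapsto[\![\sigma(u)]\!]_V$. The *instances* of the answer are the $V\sigma$ with $V\models\nabla$. The answer is a *unifier* if all its instances are solutions.

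Every freshness context is satisfiable. Choose any values for the tree variables, and then give the name variables distinct names that are not free in those values.

A set $Z$ of name variables is *fresh in* $V$ if its members have distinct values, none of which is free in the value of a variable outside $Z$. Any valuation can be extended to new variables $Z$ so that this holds.

**Definition 2.3 (Most general unifiers).** An answer $(\nabla',\theta)$ *factors through* $(\nabla,\sigma)$ if there are a finite set $Z$ of new name variables and a substitution $\rho$ with the following properties.

1. $\rho$ maps the parameters of $(\nabla,\sigma)$ to flat terms over $Z$ and the parameters of $(\nabla',\theta)$.
2. If $V\models\nabla'$ and $Z$ is fresh in $V$, then $V\rho\models\nabla$ and $(V\rho)\sigma=V\theta$.

A unifier is *most general* if every solution is one of its instances and every unifier factors through it.

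## 3. The group of variable swappings

### 3.1. Structure of the group

Let $X$ be a finite non-empty set of name variables. The *aliasing pattern* of a valuation is the partition $P$ of $X$ into blocks of variables with equal values. Every partition arises in this way.

A word $w$ over $X$ induces a permutation $w_P\in\mathrm{Sym}(P)$, where $(x\ y)_P$ exchanges the blocks of $x$ and $y$. Under a valuation with pattern $P$, the word permutes the names of the blocks according to $w_P$ and fixes all other names. Thus words modulo equivalence form the group
$$G(X)=\{(w_P)_P : w\text{ is a word over }X\}\ \le\ \prod_P\mathrm{Sym}(P).$$
Each projection $G(X)\to\mathrm{Sym}(P)$ is onto. Let $K_P$ be its kernel.

**Lemma 3.1 (Independence of two patterns).** *If $P\ne Q$ then $K_Q$ projects onto $\mathrm{Sym}(P)$.*

*Proof.* The claim says that $K_PK_Q=G(X)$, which is symmetric in $P$ and $Q$. We may therefore assume that some $x,y$ lie in one block of $Q$ and in different blocks of $P$. Then $(x\ y)$ belongs to $K_Q$ and projects to a transposition. The image of $K_Q$ is a normal subgroup of $\mathrm{Sym}(P)$ containing a transposition, so it is the whole group. ∎

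Say that a partition *cuts* a pair of variables if they lie in different blocks.

**Theorem 3.2 (The swapping group).** *A family $(g_P)_P$ belongs to $G(X)$ iff there is a simple graph $E$ on $X$ such that, for every $P$,*
$$\operatorname{sgn}(g_P)=(-1)^{\text{number of edges of }E\text{ cut by }P}.$$
*The graph is unique. In particular $G(X)$ contains $\prod_P\mathrm{Alt}(P)$. If $|X|=n$ and $S(n,k)$ counts the partitions of $X$ into $k$ blocks, then*
$$|G(X)|=2^{\binom n2}\prod_{k=2}^n (k!/2)^{S(n,k)}.$$

*Proof.* Fix $P$ with at least three blocks, and list the other partitions as $Q_1,\dots,Q_m$. Define normal subgroups
$$H_1=K_{Q_1},\qquad H_{i+1}=[H_i,K_{Q_{i+1}}].$$
The commutator of two normal subgroups lies in their intersection. Hence $H_m$ is trivial in every coordinate except $P$.

Every 3-cycle is the commutator of a 3-cycle and a transposition, so $[\mathrm{Alt}(P),\mathrm{Sym}(P)]=\mathrm{Alt}(P)$. By Lemma 3.1 and induction, the image of each $H_i$ in $\mathrm{Sym}(P)$ contains $\mathrm{Alt}(P)$. So any even permutation can be placed in coordinate $P$, with the identity elsewhere. Since $\mathrm{Alt}(P)$ is trivial when $|P|\le2$, we get $\prod_P\mathrm{Alt}(P)\le G(X)$.

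Given a word, let $E$ contain the pairs of distinct variables that it swaps an odd number of times. The sign condition then holds. Conversely, suppose that a family satisfies the condition for $E$. Multiplying it by a word that lists the edges of $E$ gives a member of $\prod_P\mathrm{Alt}(P)$, so the family is in $G(X)$.

Finally, $\{x,y\}\in E$ iff the sign at the discrete partition differs from the sign at the partition that merges only $x$ and $y$. This gives uniqueness and the formula for the order. ∎

For example, the swappings of four permutative names generate a group of order 24. The swappings of four variables generate a group of order 559,872.

**Corollary 3.3 (Selecting names).** *Choose one block from each partition of $X$ that has at least three blocks. There is a flat name-term over $X$ whose value, under each of these patterns, is the name of the chosen block.*

*Proof.* Fix $x\in X$. For $|P|\ge3$ the group $\mathrm{Alt}(P)$ is transitive, so some even $g_P$ sends the block of $x$ to the chosen block. Apply Theorem 3.2. ∎

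**Corollary 3.4 (Nested swappings).**

1. *Every name-term is equivalent to a flat name-term over the same variables.*
2. *The permutation $((x\ y)\cdot z\ \ z')$ is not equivalent to any word.*

*Proof.* (1) If only two names are used, identify them with the elements of $\mathbb F_2$. Then $(s\ s')\cdot s''=s+s'+s''$. So a name-term evaluates to the sum of its variable occurrences $x_0,\dots,x_{2k}$, whose number is odd. On patterns with at most two blocks it therefore agrees with
$$(x_1\ x_2)\cdots(x_{2k-1}\ x_{2k})\cdot x_0 .$$
On each remaining pattern, both terms evaluate to names of blocks. By transitivity, a member of $\prod_P\mathrm{Alt}(P)$ corrects the flat term on all those patterns at once.

(2) Suppose that there is such a word. Replacing any other variables by $x$, we may assume that it is over $\{x,y,z,z'\}$. The given permutation is a transposition on the discrete pattern. It remains one when a single pair is merged, unless that pair is $\{z,z'\}$. Hence the only edge of its graph is $\{z,z'\}$. The pattern $\{\{x,z\},\{y,z'\}\}$ cuts this edge, but there the permutation is the identity. This contradicts Theorem 3.2. ∎

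### 3.2. Controlled permutations

Theorem 3.2 gives no useful bound on lengths. To obtain short words we apply it to boundedly many variables at a time, and combine the results by Barrington's method [Bar89]. A *formula* is built from atoms $x=x'$ using $\neg$ and binary $\wedge,\vee$.

**Lemma 3.5 (Controlled permutations).** *Let $y_1,\dots,y_5$ be name variables, let $g\in\mathrm{Alt}(5)$, and let $\varphi$ be a formula of depth $d$. In $2^{O(d)}$ steps one can construct a word $W(g,\varphi)$ with the following meaning. If the names $V(y_i)$ are distinct and $V\models\varphi$, it sends each $V(y_i)$ to $V(y_{g(i)})$ and fixes all other names. Otherwise it is the identity.*

*Proof.* Since $g$ is a product of at most two 3-cycles, it suffices to treat 3-cycles. We use induction on $\varphi$.

For an atom, at most seven variables are involved, and the required permutation is even on every pattern. Theorem 3.2 supplies a word. There are finitely many cases up to renaming, so these words can be kept in a fixed table.

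For negation, take
$$W(g,\neg\varphi)=W(g,y_1=y_1)\,W(g^{-1},\varphi).$$

Two 3-cycles with exactly one common point have a 3-cycle as their commutator, and all 3-cycles are conjugate. So $g=hkh^{-1}k^{-1}$ for some 3-cycles $h,k$ on five points. Take
$$W(g,\varphi\wedge\psi)=W(h,\varphi)\,W(k,\psi)\,W(h^{-1},\varphi)\,W(k^{-1},\psi).$$
If either conjunct fails, the product cancels.

Disjunction follows by De Morgan's law. Each level of the formula increases the length by at most a constant factor. ∎

**Corollary 3.6 (Word problem).** *Deciding whether a word is equivalent to the empty word is coNP-complete.*

*Proof.* An aliasing pattern witnesses inequivalence. For hardness, take a CNF formula, replace its $i$th Boolean variable by the atom $x_i=y_1$, and bracket it to logarithmic depth. Call the result $\varphi$. For a 3-cycle $g$, the word $W(g,\varphi)$ has polynomial length. It is equivalent to the empty word iff the CNF formula is unsatisfiable. ∎

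## 4. The cost of removing nested swappings

### 4.1. Without fresh names

Our lower bound uses only three names. It adapts the argument by which permutation branching programs of width three are shown to need exponential length [Bar85, BST90].

**Theorem 4.1 (Exponential lower bound).** *Let $s_0=z$ and $s_i=(s_{i-1}\ x_i)\cdot y$. Every flat name-term equivalent to $s_n$ has at least $2^n-2$ swappings, even if it uses additional variables.*

*Proof.* Identify three names with $\mathbb F_3$. Give $z$ the value $0$, give $x_i$ the value $\varepsilon_i\in\{1,-1\}$, and give every other variable the value $1$.

If $\varepsilon_i=1$ then $s_i=s_{i-1}$. If $\varepsilon_i=-1$, the step from $s_{i-1}$ to $s_i$ is $0\mapsto1$, $1\mapsto-1$, $-1\mapsto1$. So $s_n$ is $0$ when all $\varepsilon_i$ are $1$, and is $-\prod_i\varepsilon_i$ otherwise. That is,
$$s_n=\prod_{i=1}^n\frac{1+\varepsilon_i}{2}-\prod_{i=1}^n\varepsilon_i .$$
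The multilinear monomials form a basis of the functions $\{1,-1\}^n\to\mathbb F_3$. In this basis $s_n$ has at least $2^n-1$ non-zero coefficients.

A swapping of two variables with values $p,q\in\{1,-1\}$ acts as $r\mapsto pqr$. A swapping of $z$ with a variable of value $p\ne0$ acts as $r\mapsto p-r$. Here each of $p,q$ is $1$ or some $\varepsilon_i$. Thus each swapping adds at most one monomial, and a flat name-term with $L$ swappings has at most $L+1$ non-zero coefficients. ∎

### 4.2. With fresh names

The *size* $|s|$ of a name-term is its number of variable occurrences. Its *rank* measures nesting:
$$\operatorname{rk}x=0,\qquad \operatorname{rk}\big((s\ s')\cdot s''\big)=\max(\operatorname{rk}s+1,\ \operatorname{rk}s'+1,\ \operatorname{rk}s'').$$
We first flatten at a cost exponential only in the rank, and then make the rank logarithmic. In these proofs we sometimes write a term for its value.

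**Lemma 4.2 (Flattening).** *Let $s$ be a name-term and let $Z$ be a set of four other name variables. One can construct a flat name-term with at most $7^{\operatorname{rk}s}|s|$ swappings that has the same value as $s$ whenever $Z$ is fresh.*

*Proof.* Divide $Z$ into two pairs. By induction on rank we show that, for either pair $\{z,z'\}$, there is such a term $w\cdot x$ in which $w$ preserves $\{z,z'\}$ and fixes both members of the other pair.

Write $s=(s_1\ s_1')\cdots(s_k\ s_k')\cdot x$. If $k=0$, take the empty word. Otherwise each $s_j$ and $s_j'$ has smaller rank. The induction hypothesis for the other pair gives
$$s_j=w_j\cdot x_j,\qquad s_j'=w_j'\cdot x_j',$$
where $w_j$ and $w_j'$ fix $z$ and $z'$. So the word
$$g_j=w_j\,(z\ x_j)\,w_j^{-1}\;w_j'\,(z'\ x_j')\,w_j'^{-1}$$
denotes $(z\ s_j)(z'\ s_j')$. Consider $h_j=g_j\,(z\ z')\,g_j$.

- If $s_j\ne s_j'$, then $g_j$ is an involution and $h_j$ denotes $(s_j\ s_j')$.
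- If $s_j=s_j'$, then $g_j$ is a 3-cycle inverted by $(z\ z')$, and $h_j$ denotes $(z\ z')$.

In both cases $h_j$ preserves $\{z,z'\}$ and acts as $(s_j\ s_j')$ on all other names. Take $w=h_1\cdots h_k$. The length of $h_j$ is $4(|w_j|+|w_j'|)+5$, which is at most $7^{\operatorname{rk}s}(|s_j|+|s_j'|)$. ∎

**Lemma 4.3 (Balancing).** *Let $s$ be a name-term of size $m$, and let $y_1,y_2,y_3$ be other name variables. In polynomial time one can construct a name-term of size $m^{O(1)}$ and rank $O(\log m)$ that has the same value as $s$ whenever the $y_i$ have distinct values.*

*Proof.* We consider only valuations in which the $y_i$ are distinct. Corollary 3.3 gives a fixed flat name-term $\mathrm{if}(p,q,r,r')$, also involving the $y_i$, whose value is $r$ if $p=q$ and $r'$ otherwise. Substituting name-terms for its arguments multiplies their largest size by at most a constant, and adds at most one to their largest rank.

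A *context* is a name-term with one hole $\square$, which does not count towards its size. A *description* of a context $C$ is a tuple $\delta=(\pi,f,c,d,e)$, where $\pi$ is a sequence of swappings of name-terms and the other entries are name-terms. We require, for every name $h$, that
$$C[h]=\begin{cases}\pi(h)&\text{if } f=y_1,\\ d&\text{if } f\ne y_1\text{ and }h=c,\\ e&\text{if } f\ne y_1\text{ and }h\neq c.\end{cases}$$
Then $C[t]$ has the same value as
$$\delta(t)=\mathrm{if}\big(f,y_1,\pi\cdot t,\mathrm{if}(t,c,d,e)\big).$$

Writing $\epsilon$ for the empty sequence, the empty context and the three *elementary* contexts have these descriptions:

| Context | Description |
|---|---|
| $\square$ | $(\epsilon,y_1,y_1,y_1,y_1)$ |
| $(t\ t')\cdot\square$ | $((t\ t'),y_1,y_1,y_1,y_1)$ |
| $(\square\ t)\cdot t'$ or $(t\ \square)\cdot t'$ | $(\epsilon,\mathrm{if}(t,t',y_1,y_2),t',t,t')$ |

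For the last row, $(h\ t)\cdot t'=h$ when $t=t'$. When $t\ne t'$, it is $t$ if $h=t'$ and is $t'$ otherwise.

If $\delta_1,\delta_2$ describe $C_1,C_2$, then $C_2[C_1]$ is described by
$$\begin{aligned}
\pi&=\pi_2\pi_1, & f&=\mathrm{if}(f_1,y_1,f_2,y_2), & c&=\mathrm{if}(f_1,y_1,\pi_1^{-1}\cdot c_2,c_1),\\
d&=\mathrm{if}(f_1,y_1,d_2,\delta_2(d_1)), & e&=\mathrm{if}(f_1,y_1,e_2,\delta_2(e_1)).
\end{aligned}$$
Indeed, if $f_1=y_1$ then $C_1$ acts as $\pi_1$, and the test $\pi_1(h)=c_2$ becomes $h=\pi_1^{-1}(c_2)$. Otherwise $C_1$ returns $d_1$ or $e_1$, and we apply $C_2$ to each.

Measure the size and rank of $\pi$ as those of $\pi\cdot y_1$. Each operation above then multiplies the largest size by at most a constant and adds at most a constant to the largest rank.

We now compute balanced terms and descriptions recursively, splitting as in Brent's method [Bre74]. Variables and the empty context are the base cases.

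- Given a term of size $m>1$, choose a minimal subterm of size greater than $m/2$. This writes the term as $C[(t_1\ t_2)\cdot t_3]$, with $C,t_1,t_2,t_3$ all of size at most $m/2$.
- A non-empty context of size $m$ is a composite of elementary contexts. Split it at the first one where the accumulated size exceeds $m/2$. This gives $C_2[E[C_1]]$, with $E$ elementary and $C_1,C_2$ of size at most $m/2$. Each of the two terms in $E$ is a variable or can be split as in the previous case.

So an object of size at most $m$ is handled by boundedly many operations on the results for boundedly many objects of size at most $m/2$. The recursion has depth $O(\log m)$, which gives the bounds on time, size and rank. ∎

**Theorem 4.4 (Polynomial flattening).** *Given a name-term $s$ and a set $Z$ of seven other name variables, one can compute in polynomial time a flat name-term that has the same value as $s$ whenever $Z$ is fresh.*

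*Proof.* Apply Lemma 4.3 with three members of $Z$, and then Lemma 4.2 with the other four. ∎

## 5. Most general unifiers

Fix a satisfiable problem. We first describe its solutions by short certificates that all share one term skeleton. We then let the aliasing of parameters choose a certificate.

### 5.1. A common skeleton

Introduce a new tree variable for each non-variable subterm. The constraints then take the forms $x\mathbin\#v$ and $u=v$, together with *definitions*
$$u=f(v_1,\dots,v_k)\qquad\text{and}\qquad u=\langle x\rangle v ,$$
where $f$ is a constructor, a tuple-former or unit. Each solution extends uniquely to the new variables, and we identify it with its extension.

Let $X$ be the set of name variables, and let $n=\max(1,|X|)$. Fix $n$ distinct names and call them $1,\dots,n$. Write $[n]$ for this set. A solution is *based at* $\alpha:X\to[n]$ if it agrees with $\alpha$ on $X$. Every solution becomes based at some $\alpha$ after a permutation of names. Call $\alpha$ *feasible* if some solution is based at it.

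Let $\approx$ be the least equivalence relation on tree variables such that:

- $u\approx v$ for each constraint $u=v$ between tree variables; and
- if $u\approx u'$ have definitions with the same term-former, then corresponding arguments that are tree variables are equivalent.

Equivalent variables have the same type. Write $[u]$ for the class of $u$. A class is *open* if none of its members has a definition, so open classes contain only original variables. Choose a representative $r_C$ of each class $C$. If $C$ is not open, choose one that has a definition, and fix one such definition as the *chosen definition* of $C$.

**Lemma 5.1 (Permutations within a class).** *From a feasible $\alpha$ one can compute in polynomial time permutations $\pi_u\in\mathrm{Sym}(n)$, with each $\pi_{r_C}$ the identity, such that*
$$U(u)=\pi_u\cdot U(r_{[u]})$$
*for every tree variable $u$ and every solution $U$ based at $\alpha$.*

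*Proof.* Compute $\approx$ by successively merging classes. For each related pair $u,u'$, maintain a permutation $\tau\in\mathrm{Sym}(n)$ such that $U(u')=\tau\cdot U(u)$ for all solutions based at $\alpha$.

For a constraint $u=u'$, use the identity. For symmetry and transitivity, use inverses and products. Arguments of constructors and tuples inherit $\tau$. For definitions $u=\langle x\rangle v$ and $u'=\langle x'\rangle v'$, fact (A1) gives
$$U(v')=\big(\alpha(x')\ \ \tau(\alpha(x))\big)\,\tau\cdot U(v).$$
These permutations depend only on $\alpha$. The number of merges is at most the number of tree variables. ∎

Since some $\alpha$ is feasible, there is a solution in which the members of each class have values of the same size and with the same outermost term-former. Hence all definitions in a class use the same term-former. The tree arguments of a definition have strictly smaller values, so we may argue by induction on classes, from arguments to the variables they define.

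### 5.2. Certificates

A *certificate* consists of a map $\alpha:X\to[n]$, a permutation $\pi_u\in\mathrm{Sym}(n)$ for each tree variable, and a set $F_C\subseteq[n]$ for each class. Each $\pi_{r_C}$ must be the identity. The set $F_C$ records names that must be fresh for $r_C$. For name variables $x$ and tree variables $u$, put
$$F(x)=[n]\setminus\{\alpha(x)\},\qquad F(u)=\pi_u(F_{[u]}).$$

For $\tau\in\mathrm{Sym}(n)$, write $u'\doteq\tau\cdot u$ if either

- $u,u'$ are name variables and $\alpha(u')=\tau(\alpha(u))$; or
- $u,u'$ lie in one class $C$, and $\pi_{u'}^{-1}\tau\pi_u$ moves only members of $F_C$.

**Definition 5.2 (Valid certificates).** A certificate is *valid* if the following conditions hold.

1. $\alpha(x)\in F(v)$ for each constraint $x\mathbin\#v$, and $u\doteq\mathrm{id}\cdot v$ for each constraint $u=v$.
2. If the chosen definition of $C$ is $r_C=f(v_1,\dots,v_k)$, then $F_C\subseteq F(v_i)$ for all $i$. If it is $r_C=\langle x\rangle v$, then $F_C\subseteq F(v)\cup\{\alpha(x)\}$.
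3. If the chosen definition of $C$ is $r_C=f(v_1,\dots,v_k)$, then for each definition $u=f(v_1',\dots,v_k')$ with $u\in C$ we have $v_i'\doteq\pi_u\cdot v_i$ for all $i$.
4. Suppose that the chosen definition of $C$ is $r_C=\langle x\rangle v$. For each definition $u=\langle x'\rangle v'$ with $u\in C$, put $i=\alpha(x')$ and $j=\pi_u(\alpha(x))$. Then $v'\doteq(i\ j)\pi_u\cdot v$, and either $i=j$ or $i\in\pi_u(F(v))$.

A *seed* for a certificate gives each open class $C$ an $\alpha$-tree $t_C$ of its type with no free name in $F_C$. The certificate and the seed *generate* the valuation
$$U(x)=\alpha(x),\qquad U(u)=\pi_u\cdot t_{[u]}.$$
For a class that is not open, $t_C$ is defined recursively as the value under $U$ of the right-hand side of its chosen definition.

**Lemma 5.3 (Soundness of certificates).** *A valid certificate and a seed generate a solution.*

*Proof.* By condition 2 and induction on classes, no $t_C$ has a free name in $F_C$. Hence no $U(v)$ has a free name in $F(v)$. By (A2), $u'\doteq\tau\cdot u$ then implies $U(u')=\tau\cdot U(u)$.

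Condition 1 now gives the freshness constraints and the equations between variables. Chosen definitions hold by construction. For any other definition of $u\in C$, apply $\pi_u$ to the chosen definition of $C$. For constructors, tuples and unit, condition 3 gives the result. For an abstraction we obtain $U(u)=\langle j\rangle(\pi_u\cdot U(v))$, which equals $\langle i\rangle U(v')$ by condition 4 and (A1). ∎

**Lemma 5.4 (Completeness of certificates).** *From a feasible $\alpha$ one can compute in polynomial time a valid certificate $c(\alpha)$ with the following property. Every solution $U$ based at $\alpha$ is generated by $c(\alpha)$ from the seed $t_C=U(r_C)$.*

*Proof.* Take the permutations of Lemma 5.1, and let $U$ range over the solutions based at $\alpha$. Define
$$F_C^*=\{i\in[n] : i\mathbin\#U(r_C)\text{ for all }U\}.$$
For every variable $v$, the derived set $F^*(v)$ then consists of exactly those $i\in[n]$ that are fresh for every $U(v)$.

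Suppose that $u,u'$ are both name variables or lie in one class $C$, and that $U(u')=\tau\cdot U(u)$ for all $U$. We claim that $u'\doteq\tau\cdot u$ holds for $F^*$. For name variables this is immediate. Otherwise $\pi_{u'}^{-1}\tau\pi_u$ fixes every $U(r_C)$, so by (A2) it moves only members of $F_C^*$.

These observations give conditions 1 and 3, and with (A1) they give condition 4. Condition 2 follows from the definition of free names. So the sets $F_C^*$ yield a valid certificate.

With $\alpha$ and the $\pi_u$ fixed, validity is a conjunction of polynomially many Horn clauses in the propositions "$i\in F_C$". We have shown that it is satisfiable. Its least model can be computed in polynomial time and has $F_C\subseteq F_C^*$. Let $c(\alpha)$ be the resulting certificate.

Each $U$ supplies a seed because $F_C\subseteq F_C^*$. By Lemma 5.1 and induction on classes, the generated valuation is $U$. ∎

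### 5.3. Choosing a certificate by aliasing

Let $\tau_1,\dots,\tau_L$ be the list of transpositions
$$(1\ 2),\quad(1\ 3),(2\ 3),\quad\dots,\quad(1\ n),\dots,(n-1\ \,n).$$
By induction on $n$, every member of $\mathrm{Sym}(n)$ is the product of a subsequence. We encode a certificate by three kinds of bit:

- bit $(x,i)$ says that $\alpha(x)=i$;
- bit $(u,l)$ says that $\tau_l$ is in the subsequence for $\pi_u$;
- bit $(C,i)$ says that $i\in F_C$.

Whether a string $\beta$ encodes a valid certificate can be checked in polynomial time. The Cook–Levin construction therefore gives, in polynomial time, a CNF formula $\psi(\beta,\gamma)$ such that $\beta$ is such a code iff $\psi(\beta,\gamma)$ holds for some $\gamma$. Bracket $\psi$ to logarithmic depth.

The aliasing pattern of one solution gives a feasible $\alpha_0$. Let $d$ be a code of $c(\alpha_0)$. For each bit position $k$, put
$$\varphi_k=\begin{cases}\psi\wedge\beta_k&\text{if } d_k=0,\\ \neg\psi\vee\beta_k&\text{if } d_k=1.\end{cases}$$
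The string $(\varphi_k)_k$ equals $\beta$ when $\psi$ holds, and equals $d$ otherwise. Thus every truth assignment *selects* a valid certificate, and every valid certificate is selected by some assignment.

The unifier has the following parameters:

- name variables $a_1,\dots,a_n$, $a_1',\dots,a_n'$ and $z_1,z_2,z_3$;
- a name variable $b_\xi$ for each Boolean variable $\xi$ in $\beta,\gamma$;
- a tree variable $p_C$ for each open class $C$.

The context $\nabla$ says that the $2n+3$ variables of the first group are pairwise distinct. It also says that $z_1,z_2$ and all the $a_i'$ are fresh for every $p_C$. The $b_\xi$ are unconstrained. We read $\xi$ as the atom $b_\xi=z_1$, so that each valuation selects a certificate.

For different variables $y,y'$ among the $a_i$ and $a_i'$, let $\{y\ y'\mid\varphi\}$ be the word given by Lemma 3.5 for the variables $y,y',z_1,z_2,z_3$ and the even permutation $(y\ y')(z_1\ z_2)$. Under $\nabla$ it denotes this permutation if $\varphi$ holds, and the identity otherwise. Writing $\tau_l=(i_l\ j_l)$, define
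$$\begin{aligned}
\sigma(x)&=\Big(\prod_{i=2}^n\{a_1\ a_i\mid\varphi_{x,i}\}\Big)\cdot a_1 &&\text{for name variables }x,\\
\sigma(u)&=\Big(\prod_{l=1}^L\{a_{i_l}\ a_{j_l}\mid\varphi_{u,l}\}\Big)\cdot T_{[u]} &&\text{for tree variables }u,\\
T_C&=\Big(\prod_{i=1}^n\{a_i\ a_i'\mid\varphi_{C,i}\}\Big)\cdot p_C &&\text{for open classes }C.
\end{aligned}$$
If $C$ is not open, $T_C$ is the right-hand side of its chosen definition with each variable $v$ replaced by $\sigma(v)$. This recursion is well founded and produces flat terms.

**Lemma 5.5 (Evaluating the substitution).** *Suppose that $V\models\nabla$, that $V(a_i)=i$ for all $i$, and that $V$ selects the certificate $c$. Then $V\sigma$ is generated by $c$ from some seed. If the trees $V(p_C)$ already form a seed for $c$, it is generated from that seed.*

*Proof.* For open $C$, let $e_C$ exchange $i$ with $V(a_i')$ for each $i\in F_C$, and put $t_C=e_C\cdot V(p_C)$. Each $V(a_i')$ is fresh for $V(p_C)$, so $t_C$ has no free name in $F_C$. Thus the $t_C$ form a seed. If $V(p_C)$ has no free name in $F_C$, then $t_C=V(p_C)$ by (A2).

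The three displayed products denote $(1\ \alpha(x))$, $\pi_u$ and $e_C$, each multiplied by a power of $(V(z_1)\ V(z_2))$. This extra factor commutes with the others. By induction on classes, $V(z_1)$ and $V(z_2)$ are fresh for every value to which the products are applied, so the extra factor has no effect. The equations for $\sigma$ therefore evaluate to the equations that define the generated valuation. ∎

We can now prove the main result. The final answer restricts $\sigma$ to the original variables.

**Theorem 5.6 (Most general unifiers).** *Every satisfiable NPNAS problem over a signature with one name sort has a most general unifier in the sense of Definition 2.3. With subterms shared and words written out in full, its size is polynomial in the size of the problem. It can be computed in polynomial time from the problem and the aliasing pattern of any one solution.*

*Proof.* We show that $(\nabla,\sigma)$ has these properties.

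**Size and time.** There are polynomially many words $\{y\ y'\mid\varphi_k\}$, and each $\varphi_k$ has logarithmic depth. By Lemma 3.5 they can all be written out in polynomial time. Each $\sigma(v)$ and each $T_C$ is stored once.

**Every instance is a solution.** Let $V\models\nabla$. After permuting names we may assume that $V(a_i)=i$. The selected certificate is valid, so Lemmas 5.5 and 5.3 apply.

**Every solution is an instance.** Instances are closed under permutations, so it suffices to consider a solution $U$ based at some $\alpha$. Put $V(a_i)=i$ and $V(p_C)=U(r_C)$. Give the $a_i'$ and $z_j$ distinct names that lie outside $[n]$ and are fresh for these trees. Give each $b_\xi$ the value of $z_1$ or $z_2$ in such a way that $V$ selects $c(\alpha)$. Then $V\models\nabla$, and $V\sigma=U$ by Lemmas 5.4 and 5.5.

**Every unifier factors through it.** Let $(\nabla',\theta)$ be a unifier, with its parameters renamed apart from ours, and let $Y$ be its set of name parameters. Let $Z$ consist of the $a_i'$, the $z_j$ and $n$ further variables $q_1,\dots,q_n$. Call $V$ *admissible* if $V\models\nabla'$ and $Z$ is fresh in $V$.

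Let $Q$ be the aliasing pattern on $Y\cup Z$ of an admissible valuation $V$. It has at least three blocks. For $x\in X$, the value of $\theta(x)$ is the name of a block contained in $Y$, and this block depends only on $Q$. List the distinct blocks obtained in this way, and pad the list with blocks $\{q_i\}$ to get distinct blocks $B_1,\dots,B_n$.

Let $\alpha_Q(x)$ be the index of the block for $x$. Since $V\theta$ is a solution, $\alpha_Q$ is feasible. Fix a truth assignment $\eta_Q$ that selects $c(\alpha_Q)$.

By Corollary 3.3, there are flat name-terms $\rho(a_i)$ and $\rho(b_\xi)$ over $Y\cup Z$ that behave as follows on every such $Q$:

- $\rho(a_i)$ evaluates to the name of $B_i$;
- $\rho(b_\xi)$ evaluates to the name of $z_1$ if $\eta_Q(\xi)$ is true, and to the name of $z_2$ otherwise.

Let $\rho$ fix the $a_i'$ and $z_j$, and put $\rho(p_C)=\theta(r_C)$. This is defined because open classes contain only original variables.

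Now let $V$ be admissible, with pattern $Q$. Every free name of $[\![\theta(r_C)]\!]_V$ is free in the value of some parameter of $\theta$. The freshness of $Z$ and the choice of the $B_i$ therefore give $V\rho\models\nabla$.

After permuting names, assume that $(V\rho)(a_i)=i$. Then $V\theta$ is based at $\alpha_Q$, the valuation $V\rho$ selects $c(\alpha_Q)$, and $(V\rho)(p_C)=(V\theta)(r_C)$. Lemmas 5.4 and 5.5 give $(V\rho)\sigma=V\theta$. ∎

**Remark 5.7 (The initial solution).** Any unifier yields the aliasing pattern of a solution in polynomial time: give its name parameters distinct values and evaluate each $\sigma(x)$. Thus finding a most general unifier is polynomial-time equivalent to finding the pattern of one solution.

**Remark 5.8 (Problems that contain swappings).** The constraint $\langle x\rangle\langle y\rangle u=\langle y\rangle\langle x\rangle v$ holds iff $u=(x\ y)\cdot v$ [Lak11, Section 6]. So swappings in a problem, including nested ones, can be replaced by new variables and NPNAS constraints. If the problem is satisfiable, apply Theorem 5.6 and drop the new variables from the domain of $\sigma$. The result is a flat answer of polynomial size whose instances are exactly the solutions of the original problem.

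## 6. Related and future work

We have already compared Theorem 5.6 with the single unifier of [SSK19]. Nested permutations also occur in equivariant unification [Che10] and in nominal unification with atom variables and recursive let [SKL+22]. Corollary 3.4 and Section 4 show what nesting contributes to expressions built from name variables. For permutations it escapes the parity condition. For names it adds only succinctness, and with seven fresh names the gain is at most polynomial.

The classes of Section 5.1 are those of first-order unification. The separation of a nominal problem into a first-order part and a part concerned with permutations and freshness appears in [CF10, LV10], and Lakin uses a related reduction to prove termination. We rely on the fact that one skeleton serves all aliasing patterns.

Building a general solution from a particular one goes back to Löwenheim's treatment of Boolean equations; see [MN89]. Burris [Bur92] extended the idea to discriminator varieties, and [Sof26] is a recent study of most general solutions for parametric constraints. Swapping is affine on two names, so it does not define a discriminator, and our terms have no conditional on trees. Replacing an invalid certificate by a default one is a familiar device from proof complexity [CR79].

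The commutator argument in Theorem 3.2 is a standard method for subdirect products, in the tradition of Hall [Hal36]. What makes it apply here is Lemma 3.1. The commutator encoding of formulae, the counting of monomials and the balancing scheme are due to the authors cited where we use them. The ternary operation $(x\ y)\cdot z$ is, up to the order of its arguments, the switching function from the theory of homogeneous operations [Mar64]. That theory allows arbitrary nesting, whereas our results concern flat words.

Several questions remain. We have not treated multiple name sorts or permutation variables. Our polynomial bounds are not optimised, and much shorter words would be needed in an implementation. We also do not know the least number of fresh names for which Theorem 4.4 holds.

## 7. Conclusion

A word of variable swappings can behave independently on every aliasing pattern, subject only to parity. Aliasing can therefore carry the case distinctions that arise in constraint solving. For one name sort, this gives every satisfiable non-permutative problem a single most general unifier, built from flat swappings and atomic freshness assumptions, and of polynomial size when subterms are shared.
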